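# How much factor correlation can perfect simple structure estimation tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an infinite amount of prenet penalization, maximum likelihood factor analysis becomes a method for clustering variables that treats different clusters as independent. We ask when it finds the right clusters even though their factors are correlated. For a cluster with communalities $h_i$ and correlation matrix $R$, define the *cohesion* $c$ by $\prod_i(1-ch_i)=|R|$. If every factor correlation satisfies $\phi_{jk}^2<c_jc_k$, the true partition is the unique global optimum in the population, and all superfluous columns of the loading matrix vanish. This holds for any number of factors and any cluster sizes. The cohesion cannot be replaced by a larger number for any cluster. For $p$ normal variables with largest cluster size $q$, a sample size of order $\log p+q/\log q$ gives exact recovery without knowledge of the number of factors. The term $q/\log q$ is necessary whenever a superfluous column is available.

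## 1 Introduction

A loading matrix with at most one nonzero element in each row is said to have a perfect simple structure, and it divides the observed variables into clusters. Hirose and Terada (2016) showed that their prenet penalty produces this structure as the tuning parameter tends to infinity, and that the resulting method generalizes $k$-means clustering of variables. The disjoint factor analysis of Vichi (2017) is closely related.

In this limit, a model with orthogonal factors has a block diagonal covariance matrix. Yet the method was applied to personality items, image pixels and brain regions, where different clusters can hardly be independent. For the lasso, ignoring factor correlations is known to distort the estimated structure (Hirose and Yamamoto, 2014). One may estimate these correlations, as in Hirose and Terada (2023). This leaves open whether the original procedure, which only fits a one-factor model to each cluster, is right anyway.

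Existing theory does not settle this question. Poignard and Terada (2023) proved support recovery for general sparse loadings under the SCAD and minimax concave penalties. They assume a fixed number of orthogonal factors, and their conditions require $n$ to grow faster than $p^3$. Nguyen and Hirose (2026) gave conditions under which the BIC selects the order of the best approximating model under misspecification; we need to know what the best approximation is. Bunea et al. (2020) and Bing et al. (2020) recover correlated clusters in high dimensions, but with different estimators designed for that purpose.

We answer the question with an index that is computed from each cluster separately. It gives a sufficient and a necessary condition for recovery, and the two meet when one cluster of a pair is large. The sufficient condition also gives the exact threshold for many identical, equally correlated clusters. The main tool is an inequality that bounds the likelihood of any mixture of clusters. The same inequality yields sample size bounds for the global optimum which, to our knowledge, are new even for orthogonal factors.

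Section 2 expresses the estimation as a partition problem, and Section 3 defines the cohesion. Section 4 contains the main results, and Section 5 concludes. The longer proofs are collected in the Appendix.

## 2 Estimation of the perfect simple structure with correlated factors

Suppose that $\{1,\dots,p\}$ is divided into $r\ge2$ clusters $G_1,\dots,G_r$, each with at least two elements, and that

$$X_i=\sqrt{h_i}\,F_j+\sqrt{1-h_i}\,\varepsilon_i\qquad(i\in G_j,\ 0<h_i<1).\tag{1}$$

All $F_j$ and $\varepsilon_i$ have mean zero and variance one. The factors have correlation matrix $\Phi=(\phi_{jk})$, and the $\varepsilon_i$ are uncorrelated with each other and with the factors. Let $\Sigma_0=(\sigma_{ii'})$ be the correlation matrix of $X$. Unit variances and positive loadings entail no loss of generality, because the procedure below is equivariant under changes of scale and sign.

We fit $m\ge r$ *orthogonal* factors. The prenet problem at $\rho=\infty$ is to minimize

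$$\log|\Sigma|+\operatorname{tr}(\Sigma^{-1}S),\qquad\Sigma=\Lambda\Lambda^T+\Psi,\tag{2}$$

over positive diagonal matrices $\Psi$ and $p\times m$ matrices $\Lambda$ with perfect simple structure. Here $S=(s_{ii'})$ is either $\Sigma_0$ or the sample correlation matrix, computed about the known mean zero.

Define the *gain* of a set $C$ of variables by

$$J(C)=\sup\left\{|C|-\log|\Sigma|-\operatorname{tr}(\Sigma^{-1}S_C)\right\},\tag{3}$$

where $S_C$ is the principal submatrix of $S$ and $\Sigma=\lambda\lambda^T+\Psi$ ranges over the one-factor models on $C$. We put $J(\emptyset)=0$ and write $J_0$ for the gain when $S=\Sigma_0$. The infimum of (2) is $p-\max\sum_CJ(C)$, with the maximum taken over partitions into at most $m$ blocks. A zero row of $\Lambda$ may be placed in any block.

We say that the clusters are *recovered* if $\{G_1,\dots,G_r\}$ is the unique maximizing partition. In that case, every $\Lambda$ whose loss is sufficiently close to the infimum has exactly $r$ nonzero columns, with supports $G_1,\dots,G_r$. Indeed, any other zero pattern is compatible with a different partition. This definition also covers improper solutions, for which the infimum is not attained.

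Throughout, let $L(s)=-\log(1-s^2)$.

**Lemma 2.1.** *Let $Q(\mu)=\sup_{U\ge0}\{\mu U/(1+U)-\log(1+U)\}$. Then*

$$J(C)=\sup_\Psi\Big\{\sum_{i\in C}\Big(1-\log\psi_i-\frac1{\psi_i}\Big)+Q\big(\mu_{\max}(\Psi^{-1/2}S_C\Psi^{-1/2})\big)\Big\},\tag{4}$$

*where $\mu_{\max}$ denotes the largest eigenvalue. If $x_1,\dots,x_p$ are unit vectors in any Euclidean space with Gram matrix $S$, then*

$$J(C)=\sup_{\|\zeta\|<1}\Big\{\sum_{i\in C}L(\langle x_i,\zeta\rangle)-L(\|\zeta\|)\Big\}.\tag{5}$$

*Proof.* See Appendix A.1. ∎

**Remark 2.1.** Neither representation is new in substance. Formula (4) is the profile likelihood of Jöreskog (1967). Formula (5) follows from the variational form of the likelihood (Neal and Hinton, 1998), and it is a Gaussian version of the objective of Ver Steeg and Galstyan (2014).

## 3 Cohesion of a cluster

Let $A$ be a nonempty subset of a true cluster, and put $u_i=h_i/(1-h_i)$ and $U_A=\sum_{i\in A}u_i$. A one-factor model fits $A$ exactly, so

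$$J_0(A)=-\log|(\Sigma_0)_A|=-\sum_{i\in A}\log(1-h_i)-\log(1+U_A).$$

We define the *cohesion* $c(A)\in[0,1)$ by

$$\prod_{i\in A}\{1-c(A)h_i\}=|(\Sigma_0)_A|,\tag{6}$$

and write $c_j=c(G_j)$. With $d=1-c(A)$, this equation becomes

$$\prod_{i\in A}(1+du_i)=1+U_A.\tag{7}$$

The left side is increasing in $d$. Hence there is a unique root in $(0,1]$, and $c(A)>0$ exactly when $|A|\ge2$.

**Lemma 3.1.** *We have $c(A)<U_A/(1+U_A)$. The cohesion increases strictly when a variable of the same cluster is added to $A$. If $|A|\ge2$, it is also increasing in each $h_i$.*

*Proof.* By (7), $dU_A\ge\log(1+U_A)>U_A/(1+U_A)$. Thus $d>1/(1+U_A)$, which is the first claim. For a new variable $i$, it follows that $(1+U_A)(1+du_i)>1+U_A+u_i$, so the root of (7) decreases.

Now let $i\in A$ and $|A|\ge2$. The second claim gives $\prod_{l\in A\setminus\{i\}}(1+du_l)<1+U_A-u_i$. Together with (7), this yields $d(1+U_A-u_i)>1$. Therefore $\sum_{l\in A}\log(1+du_l)-\log(1+U_A)$ has a positive derivative in $u_i$ at the root, and the root decreases with $u_i$. ∎

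### 3.1 Comparison with reliability and discriminant validity

The quantity $H_j=U_{G_j}/(1+U_{G_j})$ is the maximal reliability of the cluster, also called coefficient $H$ (Hancock and Mueller, 2001). Lemma 3.1 shows that $c_j<H_j$. For $q$ variables with a common value $u_i=u$,

$$c=1-\frac{(1+qu)^{1/q}-1}{u}.\tag{8}$$

Thus $1-c\sim(\log q)/(qu)$ as $q\to\infty$, whereas $1-H\sim1/(qu)$.

Fornell and Larcker (1981) regard two factors as distinct if $\phi_{jk}^2$ is below the average communality of each cluster. Unlike the cohesion, their criterion ignores the number of variables. The next example shows that it does not ensure recovery.

### 3.2 Illustrative example

Table 1 lists values of (8). By Lemma 3.1, each entry is a lower bound for every cluster with at least that many variables and at least that loading. The next section shows that, if all clusters are of this kind, all factor correlations smaller than the entry in absolute value are tolerated.

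*Table 1: Cohesion of $q$ variables with equal loadings, rounded down.*

| Loading $\sqrt h$ | $q=3$ | $q=5$ | $q=10$ | $q=25$ |
|---|---|---|---|---|
| 0.5 | 0.22 | 0.34 | 0.52 | 0.71 |
| 0.6 | 0.30 | 0.45 | 0.62 | 0.79 |
| 0.7 | 0.40 | 0.56 | 0.72 | 0.85 |
| 0.8 | 0.52 | 0.67 | 0.80 | 0.90 |

Take $r$ clusters of three variables with loadings $0.7$ and a common factor correlation $\phi$. Each cluster has gain $0.6636$ and cohesion $0.405$. Fitting an equicorrelation matrix to all $p=3r$ variables gives

$$J_0(\{1,\dots,p\})\ge-\log\mu-(p-1)\log\frac{p-\mu}{p-1},\qquad\mu=1.98+1.47(r-1)\phi.$$

For $r=5$ and $\phi=0.55$, the right side is $3.36$, against $3.32$ for the true partition. Recovery therefore fails, although the Fornell–Larcker criterion allows correlations up to $0.7$. For $r=1000$ it fails at $\phi=0.41$, where the two values are $666.9$ and $663.6$. At $\phi=0.40$, it succeeds for every $r$.

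## 4 Properties of the perfect simple structure estimator

### 4.1 Recovery of the clusters

The following inequality holds for any correlation matrix $S$. It says that, in a mixed block, only one cluster can profit from its internal correlations.

**Lemma 4.1.** *Suppose that $b_1,\dots,b_p\in[0,1)$ satisfy $|s_{ii'}|\le b_ib_{i'}$ whenever $i$ and $i'$ lie in different clusters. For every nonempty $C$, there is a cluster $G_j$ that meets $C$ and satisfies*

$$J(C)\le J(C\cap G_j)+\sum_{i\in C\setminus G_j}L(b_i).\tag{9}$$

*Proof.* Fix $\Psi$, and let $W=\Psi^{-1/2}S_C\Psi^{-1/2}$. The indices $j,k$ range over the clusters that meet $C$. Let $\mu_j$ be the largest eigenvalue of the diagonal block of $W$ on $C\cap G_j$, and put $\nu_j=\sum_{i\in C\cap G_j}b_i^2/\psi_i$. For $j\ne k$, the $(j,k)$ block has Frobenius norm at most $\sqrt{\nu_j\nu_k}$. Hence, for a unit vector $y$ with blocks $y_j$,

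$$\begin{aligned}
y^TWy&\le\sum_j\mu_j\|y_j\|^2+\sum_{j\ne k}\sqrt{\nu_j\nu_k}\,\|y_j\|\|y_k\|\\
&=\sum_j(\mu_j-\nu_j)\|y_j\|^2+\Big(\sum_j\sqrt{\nu_j}\,\|y_j\|\Big)^2\le\max_j\Big(\mu_j+\sum_{k\ne j}\nu_k\Big).
\end{aligned}$$

The function $Q$ is nondecreasing and 1-Lipschitz. For a maximizing $j$, the expression in (4) is therefore at most

$$J(C\cap G_j)+\sum_{i\in C\setminus G_j}\Big(1-\log\psi_i-\frac{1-b_i^2}{\psi_i}\Big).$$

Each summand is at most $L(b_i)$. Taking the maximum over $j$ and the supremum over $\Psi$ proves (9). ∎

**Proposition 4.1.** *Let $S=\Sigma_0$, and assume that*

$$\phi_{jk}^2<c_jc_k\qquad\text{for all }j\ne k.\tag{10}$$

*Then the clusters are recovered for every $m\ge r$. On each cluster with at least three variables, every minimizer of (2) has the true unique variances and, up to the sign of the column, the true loadings.*

*Proof.* Choose $\theta\in(0,1)$ with $|\phi_{jk}|\le\theta\sqrt{c_jc_k}$ for all $j\ne k$. For $i\in G_j$, put

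$$b_i=\sqrt{\theta c_jh_i},\qquad\pi_i=-\log(1-c_jh_i).$$

Lemma 4.1 applies, and $L(b_i)<\pi_i$. For nonempty $A\subseteq G_j$, equation (6) and Lemma 3.1 give

$$J_0(A)=-\sum_{i\in A}\log\{1-c(A)h_i\}\le\sum_{i\in A}\pi_i,\tag{11}$$

with equality if and only if $A=G_j$. By (9), every nonempty $C$ satisfies $J_0(C)\le\sum_{i\in C}\pi_i$, with equality if and only if $C$ is a true cluster. Thus every partition has total gain at most $\sum_{i=1}^p\pi_i$, and only the true partition attains this value.

A minimizer must then reproduce each $(\Sigma_0)_{G_j}$. For three distinct variables in a cluster, $\lambda_i^2=\sigma_{ii'}\sigma_{ii''}/\sigma_{i'i''}=h_i$ and $\lambda_i\lambda_{i'}>0$, which proves the last claim. ∎

**Remark 4.1.** No information criterion is involved: the likelihood itself sets $m-r$ columns to zero. The numbers $\pi_i$ form a dual certificate for the partition problem. Awasthi et al. (2015) use dual certificates in a similar spirit for $k$-means and $k$-median clustering.

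### 4.2 Sharpness of the condition

**Proposition 4.2.** *Let $S=\Sigma_0$.*

*(a) If the clusters are recovered, then $\phi_{jk}^2<c_j/H_k$ for all $j\ne k$.*

*(b) Suppose that $\phi_{jk}=\beta_j\beta_k$ for $j\ne k$, where $|\beta_j|\le1$. Put $U=\sum_{i=1}^pu_i$ and*

$$V=-\sum_{j=1}^r\sum_{i\in G_j}\log\{1-\max(c_j,\beta_j^2)h_i\}.$$

*No partition has total gain above $V$. The partition that pools all clusters with $\beta_j^2>c_j$ and keeps the others has total gain at least $V-1-\log(1+U)$.*

*Proof.* See Appendix A.2. ∎

It follows that (10) is sharp in two ways.

First, let $r=2$, fix any cluster $G_1$, and let $G_2$ grow with communalities bounded away from zero. Recovery holds if $\phi_{12}^2<c_1c_2$ and fails if $\phi_{12}^2\ge c_1/H_2$. Both bounds tend to $c_1$. Thus, whatever the loadings of $G_1$, Proposition 4.1 becomes false if $c_1$ is replaced by a larger number.

Second, take $r$ copies of any cluster with cohesion $c$, and a common factor correlation $\phi\ge0$. If $\phi<c$, recovery holds for every $r$. If $\phi>c$, then $V$ exceeds the gain of the true partition by a positive multiple of $r$, while $\log(1+U)=O(\log r)$. Recovery then fails for all large $r$.

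### 4.3 Sample size

Let $q$ and $q_{\min}$ be the largest and smallest cluster sizes.

**Proposition 4.3.** *For each $\kappa\in(0,1/2)$, there is a constant $K_0$ with the following property. Let $S$ be computed from $n\ge K_0\log p$ independent observations of (1), with $(F,\varepsilon)$ jointly normal. Assume that*

$$\kappa\le h_i\le1-\kappa,\qquad|\phi_{jk}|\le(1-\kappa)\sqrt{c_jc_k}\quad(j\ne k).$$

*Then each of the following holds with probability at least $1-e^{-n/K_0}$.*

*(a) If $n\ge K_0q/\log q$, the clusters are recovered for every $m\ge r$.*

*(b) If $n\ge K_0q/q_{\min}$, the clusters are recovered for $m=r$.*

*(c) If $n\le q/(K_0\log q)$ and $m>r$, the clusters are not recovered: some split of the largest cluster has a higher likelihood.*

*Proof.* See Appendix A.3. ∎

**Remark 4.2.** The constant does not depend on $r$, $m$ or the smallest eigenvalue of $\Phi$, and the number of factors may exceed $n$. When $r$ is known and the clusters have comparable sizes, a sample size of order $\log p$ suffices. Parts (a) and (c) show that the additional requirement caused by superfluous columns has exact order $q/\log q$.

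### 4.4 Comparison with the quadratic loss

By Lemma 3.1, adding variables to a cluster preserves (10). The square loss $\|\Sigma_0-\Lambda\Lambda^T-\Psi\|^2$, which is also an option in Hirose and Terada (2016), has no such guarantee.

To see this, let $r=2$, $\phi=\phi_{12}$ and $t_j=\sum_{i\in G_j}h_i$. The true partition has square loss $2\phi^2t_1t_2$. A single factor with loadings $\phi\sqrt{h_i}$ on $G_1$ and $\sqrt{h_i}$ on $G_2$ has loss at most $(1-\phi^2)^2t_1^2$. For every $\phi\ne0$, the true partition is therefore suboptimal once $t_2/t_1$ is large.

## 5 Concluding remarks

Under $\phi_{jk}^2<c_jc_k$, treating correlated clusters as independent changes neither the population clusters nor their number. It also leaves the loadings unchanged wherever a cluster identifies them. Large clusters tolerate substantial factor correlations, whereas clusters of three variables can be lost at correlations that a standard validity criterion accepts.

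For a particular finite model, we have not determined the exact boundary between Propositions 4.1 and 4.2. Our results also concern the global optimum at $\rho=\infty$. Whether the EM algorithm of Hirose and Terada (2016) reaches that optimum from random starting values remains open.

## Appendix A Proofs

### A.1 Proof of Lemma 2.1

Write $\lambda=\sqrt U\,\Psi^{1/2}y$ with $\|y\|=1$. Then

$$\log|\Sigma|=\sum_i\log\psi_i+\log(1+U),\qquad\operatorname{tr}(\Sigma^{-1}S_C)=\sum_i\frac1{\psi_i}-\frac U{1+U}\,y^T\Psi^{-1/2}S_C\Psi^{-1/2}y.$$

Maximizing over $y$ and $U$ in (3) gives (4). For (5), we use

$$\log(1+U)=\min_{v>0}\{v(1+U)-1-\log v\},\qquad\operatorname{tr}(\Sigma^{-1}S_C)=\min_z\Big\{\|z\|^2+\sum_i\frac{\|x_i-\lambda_iz\|^2}{\psi_i}\Big\}.$$

With $\tau=\|z\|^2+v$, the gain is the supremum over $\lambda,\Psi,z,v$ of

$$\sum_i\Big\{1-\log\psi_i-\frac{1-2\lambda_i\langle x_i,z\rangle+\tau\lambda_i^2}{\psi_i}\Big\}+1-\tau+\log v.$$

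Put $\zeta=z/\sqrt\tau$, so that $v=\tau(1-\|\zeta\|^2)$. The maximum of the $i$th term over $(\lambda_i,\psi_i)$ is $L(\langle x_i,\zeta\rangle)$, and the maximum of $1-\tau+\log\tau$ is zero. This proves (5). ∎

The gain is finite when no two variables are perfectly correlated. Indeed, the largest term of the sum in (5) is at most $L(\|\zeta\|)$, and the others are bounded because

$$\langle x_i,\zeta\rangle^2+\langle x_{i'},\zeta\rangle^2\le1+|s_{ii'}|\qquad(i\ne i').\tag{A1}$$

### A.2 Proof of Proposition 4.2

(a) Put $\phi=\phi_{jk}$. On $G_j\cup G_k$, consider the one-factor model with unit variances and with loadings $\sqrt{h_i}$ on $G_k$ and $\phi\sqrt{h_i}$ on $G_j$. It agrees with $\Sigma_0$ except in the off-diagonal entries within $G_j$.

Let $\Gamma$ be the true residual covariance matrix of $X_{G_j}$ after regression on $X_{G_k}$. Its diagonal part is $D=\operatorname{diag}(1-\phi^2H_kh_i)$, and its off-diagonal entries are $(1-\phi^2H_k)\sqrt{h_ih_{i'}}$. The one-factor model has the same regression coefficients and the residual covariance matrix

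$$\Gamma_t=(1-t)D+t\Gamma,\qquad t=\frac{\phi^2(1-H_k)}{1-\phi^2H_k}\in[0,1].$$

Let $\mu_l$ be the eigenvalues of $D^{-1}\Gamma$, and put $y_l=1-t+t\mu_l$. Factoring the likelihood into its marginal and conditional parts gives

$$J_0(G_j\cup G_k)\ge J_0(G_k)-\log|D|+\sum_l\Big(1-\log y_l-\frac{\mu_l}{y_l}\Big).$$

The function $\log y+\mu_l/y$ decreases as $y$ moves from $1$ toward $\mu_l$. Hence the last sum is at least $\sum_l(1-\mu_l)=0$. If $\phi^2H_k\ge c_j$, then $-\log|D|\ge J_0(G_j)$ by (6). Merging the two clusters does not lower the total gain, so recovery fails.

(b) The upper bound follows from (9), with $b_i=|\beta_j|\sqrt{h_i}$, and (11).

For the lower bound, note that $\Sigma_0$ is the Gram matrix of the vectors

$$x_i=\sqrt{h_i}\Big(\beta_jw+\sqrt{1-\beta_j^2}\,\xi_j\Big)+\sqrt{1-h_i}\,\omega_i\qquad(i\in G_j),$$

where $w$, the $\xi_j$ and the $\omega_i$ are orthonormal. Apply (5) to the pooled block with $\zeta=\sqrt{1-t}\,w$ and $t=1/(1+U)$. Then $L(\|\zeta\|)=\log(1+U)$, and

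$$L(\langle x_i,\zeta\rangle)=L(b_i)-\log\Big(1+\frac{tb_i^2}{1-b_i^2}\Big)\ge L(b_i)-tu_i.$$

Since $tU<1$, adding the gains of the remaining clusters proves the claim. ∎

### A.3 Proof of Proposition 4.3

We choose large integers $k_0\le k_1\le k_2\le k_3$ in this order, then a small $\epsilon>0$, and finally $K_0$. All of them depend only on $\kappa$. The letter $K$ denotes positive constants that depend on $\kappa$ but not on these choices, and it may change from line to line.

**Step 1: Random events.** Let $x_i,f_j\in\mathbb R^n$ be the vectors of realizations of $X_i$ and $F_j$, scaled to unit length. For $i\in G_j$, write $x_i=a_if_j+e_i$ with $e_i\perp f_j$. Let $E_1$ be the event that

$$|s_{ii'}-\sigma_{ii'}|\le\epsilon/3,\qquad|a_i-\sqrt{h_i}|\le\epsilon/3\qquad\text{for all }i,i'.$$

Bernstein's inequality for sample second moments gives $P(E_1^c)\le Kp^2e^{-n\epsilon^2/K}$. On $E_1$, the $a_i$ lie in a fixed interval $[\underline a,\bar a]\subset(0,1)$. Moreover, distinct variables of one cluster satisfy $|\langle e_i,e_{i'}\rangle|=|s_{ii'}-a_ia_{i'}|\le\epsilon$.

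For $A\subseteq G_j$ with $|A|=k\ge1$, define

$$M(A)=\sum_{i\in A}L(a_i),\qquad g_A=\sum_{i\in A}L'(a_i)e_i,\qquad D_A=\|g_A\|^2/k.$$

On $E_1$, the Gram matrix of $(e_i)_{i\in A}$ has norm at most $1+k\epsilon$. Thus, for every vector $w$,

$$\sum_{i\in A}\langle e_i,w\rangle^2\le(1+k\epsilon)\|w\|^2,\qquad D_A\le K(1+k\epsilon).\tag{A2}$$

Since $\Sigma_0\succeq\kappa I$, the matrix $S_A$ lies between $(1\pm k\epsilon/\kappa)(\Sigma_0)_A$. The supremum in (3) is decreasing in $S_A$, and it changes by $-k\log t$ when $S_A$ is multiplied by $t$. Therefore

$$|J(A)-J_0(A)|\le Kk^2\epsilon\qquad\text{if }k\epsilon\le\kappa/2.\tag{A3}$$

Conditionally on the factors and the $a_i$, the directions $\omega_i=e_i/\|e_i\|$, $i\in G_j$, are independent and uniform on the unit sphere of $f_j^\perp$. They satisfy $E\exp(t\langle\omega_i,v\rangle)\le\exp\{t^2/(2n-2)\}$ for unit vectors $v$. When all $a_i\in[\underline a,\bar a]$, a $1/2$-net of that sphere with at most $5^{n-1}$ points gives the conditional bound

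$$P\{D_A>K(1+t/n)\}\le e^{-t}\qquad(t>0).$$

Take $t=n+\log\binom{|G_j|}{k}$ and sum over $j$, $k$ and $A$. The event $E_2$ that

$$D_A\le K\Big\{1+\frac1n\log\binom{|G_j|}{|A|}\Big\}\qquad\text{for all }j\text{ and all nonempty }A\subseteq G_j\tag{A4}$$

then satisfies $P(E_1\setminus E_2)\le pe^{-n}$. From now on we work on $E_1\cap E_2$.

**Step 2: The gain of a large subset.** Let $A\subseteq G_j$ with $k=|A|\ge k_0$. The objective in (5) is even in $\zeta$, so we may write

$$\zeta=(1-\alpha)f_j+w,\qquad w\perp f_j,\quad0<\alpha\le1.$$

Both $\|w\|^2$ and $1-\|\zeta\|^2$ are at most $2\alpha$. We claim that

$$D_A/K-K\le J(A)-M(A)+\log k\le K(1+D_A),\tag{A5}$$

and that the supremum in (5) is attained at a point $\zeta_A$ with

$$\alpha_A\le K(1+D_A)/k\le K(1/k+\epsilon).\tag{A6}$$

Put $t_i=\langle e_i,w\rangle$ and $y_i=\langle x_i,\zeta\rangle=(1-\alpha)a_i+t_i$. By convexity of $L$, every nonempty $B\subseteq G_j$ satisfies

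$$\sum_{i\in B}L(y_i)\ge M(B)-K\alpha|B|+\langle g_B,w\rangle.\tag{A7}$$

Take $w=\theta g_A/k$ and $\alpha=\|w\|^2+1/k$, where $\theta>0$ is a small constant. Then $\alpha\le1$ by (A2), and $1-\|\zeta\|^2\ge\alpha-\|w\|^2=1/k$. Hence

$$J(A)\ge M(A)-\log k-K+(\theta-K\theta^2)D_A,$$

which proves the lower bound in (A5).

For the upper bound, let $\zeta$ be arbitrary. Put $\bar y=\{(3+\bar a^2)/4\}^{1/2}$ and $\eta=L(\underline a)/4$, and call $i$ *regular* if $|y_i|\le\bar y$. For regular $i$, Taylor expansion at $(1-\alpha)a_i$ and the inequality $L((1-\alpha)a_i)\le(1-\alpha)L(a_i)$ give

$$\begin{aligned}
L(y_i)&\le L(a_i)-4\eta\alpha+L'(a_i)t_i+K\alpha|t_i|+Kt_i^2\\
&\le L(a_i)-3\eta\alpha+L'(a_i)t_i+Kt_i^2.
\end{aligned}$$

Sum over a set $B$ of $l\ge k_0-1$ regular indices and use (A2). For large $k_0$ and small $\epsilon$, we obtain

$$\sum_{i\in B}L(y_i)\le M(B)-2\eta\alpha l+\sqrt{2\alpha lD_B}\le M(B)-\eta\alpha l+KD_B.\tag{A8}$$

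By (A1), at most one index of $A$ is not regular. If there is one, its term is at most $L(\|\zeta\|)$. Also $\|w\|\ge\bar y-\bar a$, so that $\alpha\ge1/K$. Applying (A8) to the other indices bounds the objective by

$$M(A)-(k-1)/K+K(1+k\epsilon).$$

This is less than $J(A)-1$ by the lower bound in (A5), so such points can be discarded.

On the remaining set, all indices are regular and the objective tends to $-\infty$ as $\|\zeta\|\to1$. The supremum is therefore attained. By (A8) and $\log(2\alpha k)\le\eta\alpha k/2+K$, the objective on this set is at most

$$M(A)-\log k-\eta\alpha k/2+K(1+D_A).$$

This proves the upper bound in (A5). Comparison with the lower bound gives (A6).

Using the same point $\zeta_A$ for a larger set, we also obtain

$$J(A\cup B)\ge J(A)+\sum_{i\in B}L(\langle x_i,\zeta_A\rangle)\qquad(B\subseteq G_j\setminus A).\tag{A9}$$

**Step 3: Returning variables to their cluster.** For $i\in G_j$, put

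$$b_i=\sqrt{(1-\kappa/2)c_jh_i},\qquad b_i'=\sqrt{(1-\kappa/4)c_jh_i}.$$

By Lemma 3.1 and (8), $c_j\ge1/K$, and $c(A)\to1$ uniformly as $|A|\to\infty$. Thus the $b_i$ satisfy the assumption of Lemma 4.1 when $\epsilon$ is small. Also, $L(b_i')\ge L(b_i)+2\delta$ for some $\delta>0$ depending only on $\kappa$. We claim that

$$J(A)+\sum_{i\in G_j\setminus A}L(b_i)\le J(G_j)-\delta|G_j\setminus A|\qquad\text{for all }A\subseteq G_j.\tag{A10}$$

If $|A|\ge k_1$, with $k_1$ large and $\epsilon$ small, then (A6) gives

$$\langle x_i,\zeta_A\rangle\ge\sqrt{h_i}-\epsilon-\alpha_A-\sqrt{2\alpha_A}\ge b_i'\qquad(i\in G_j).$$

The claim follows from (A9).

If $|A|<k_1$ and $A\ne G_j$, choose $A\subsetneq A^+\subseteq G_j$ with $|A^+|=\min(k_1,|G_j|)$. For large $k_1$, we have $c(A^+)\ge(1-\kappa/4)c_j$. By (6) and Lemma 3.1,

$$J_0(A^+)-J_0(A)\ge-\sum_{i\in A^+\setminus A}\log\{1-c(A^+)h_i\}\ge\sum_{i\in A^+\setminus A}\{L(b_i)+2\delta\}.$$

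By (A3), replacing $J_0$ with $J$ changes the left side by at most $\delta$. Either $A^+=G_j$, or the previous case applies to $A^+$. This proves (A10).

**Step 4: Joining two parts of a cluster.** Let $A,B\subseteq G_j$ be disjoint, with $k=|A|\ge l=|B|\ge1$, and put

$$\Delta=J(A\cup B)-J(A)-J(B).$$

We show that $\Delta\ge-Kq/n$ in all cases, and that $\Delta>0$ under the assumption of (a). If $k\ge k_0$, then (A7) and (A9) give

$$\Delta\ge M(B)-J(B)-K\alpha_Al-\sqrt{2\alpha_AlD_B}.\tag{A11}$$

*Case $l\ge k_2$.* We use (A4), (A6) and $\log\binom qk\le k\log(eq/k)$. These show that both $D_B$ and $\alpha_Al$ are at most $K\{1+(l/n)\log(eq/l)\}$. For large $k_2$, inequalities (A5) and (A11) yield

$$\Delta\ge\frac12\log l-K\frac ln\log\frac{eq}l\ge-K\frac qn.$$

If $n\ge K_0q/\log q$, then with $y=\log(q/l)\ge0$,

$$\frac ln\log\frac{eq}l\le\frac{e^{-y}(1+y)(y+\log l)}{K_0}\le\frac{1+\log l}{K_0}.$$

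Hence $\Delta>0$ for large $K_0$.

*Case $l<k_2$ and $k\ge k_3$.* The formula for $J_0(B)$ and (A3) give $M(B)-J(B)\ge\log(1+\kappa)-Kk_2^2\epsilon$. By (A2) and (A6), the other terms in (A11) are arbitrarily small when $k_3$ is large and $\epsilon$ is small. Hence $\Delta>0$.

*Case $k<k_3$.* The population value of $\Delta$ is

$$\log\frac{(1+U_A)(1+U_B)}{1+U_A+U_B}\ge\log\frac{(1+\kappa)^2}{1+2\kappa}>0,$$

so $\Delta>0$ by (A3).

**Step 5: Proof of (a) and (b).** Take a partition into at most $m$ nonempty blocks. For each block $C$, choose a cluster as in Lemma 4.1, and call $C\cap G_j$ the *core* of $C$. Let $N_j$ be the number of cores contained in $G_j$, and let $A_j$ be their union. Then

$$\sum_CJ(C)\le\sum_j\Big\{\sum_{\text{cores }A\subseteq G_j}J(A)+\sum_{i\in G_j\setminus A_j}L(b_i)\Big\}.$$

Under the assumption of (a), join the cores of each cluster by Step 4 and apply (A10). This gives

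$$\sum_CJ(C)\le\sum_jJ(G_j)-\delta\sum_j|G_j\setminus A_j|,$$

with strict inequality if some $N_j\ge2$. To reach the gain of the true partition, we must have $N_j=1$ and $A_j=G_j$ for every $j$. The partition is then the true one, which proves (a).

For (b), let $z$ be the number of clusters with $N_j=0$. Since $\sum_jN_j\le r$, joining the cores takes $\sum_j(N_j-1)_+\le z$ operations. Hence

$$\sum_CJ(C)\le\sum_jJ(G_j)+Kz\frac qn-\delta\sum_j|G_j\setminus A_j|.$$

If $z\ge1$, the last two terms sum to at most $z(Kq/n-\delta q_{\min})$, which is negative for large $K_0$. If $z=0$, every $N_j$ equals one, and we conclude as in (a). In both parts, the failure probability from Step 1 is at most $e^{-n/K_0}$ when $K_0$ is large.

**Step 6: Proof of (c).** Let $G_j$ have size $q$. Choose a unit vector $v\perp f_j$ that depends only on $f_j$, and put

$$A=\{i\in G_j:\langle\omega_i,v\rangle>0\},\qquad B=G_j\setminus A.$$

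Under the conditioning of Step 1, the variables $\langle\omega_i,v\rangle$ are independent and symmetric. Their second moment is $1/(n-1)$ and their fourth moment is at most $3/(n-1)^2$. By the Paley–Zygmund inequality, each exceeds $1/(2\sqrt n)$ with probability at least $3/32$.

By Hoeffding's inequality, outside an event of probability $3e^{-q/K}$, at least $q/20$ of them exceed this value, and $|A|,|B|\ge q/3$. Then $\langle g_A,v\rangle\ge q/(K\sqrt n)$, so $D_A\ge q/(Kn)$. On the other hand, $D_{G_j}\le K$ by (A4).

For large $K_0$, the assumption of (c) implies $q\ge\max(n,3k_0)$. Applying (A5) to $A$, $B$ and $G_j$ gives

$$J(A)+J(B)-J(G_j)\ge\frac q{Kn}-\log q-K>0.$$

Since $m>r$, this split is admissible. The total failure probability is again at most $e^{-n/K_0}$. ∎
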